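# Radius Margin Bounds Can Tune Exponentially Many RBF Kernel Widths, and Leave-One-Out Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Radius margin bounds are usually regarded as cheap substitutes for the leave-one-out (loo) error of support vector machines (SVM). In (Chung et al., 2003), such a bound was proposed for L1-SVM, with the suggestion that it might serve to tune one RBF width per feature. We prove that for this task the bound needs exponentially fewer data than loo itself. For $l$ training points and $n$ features with bounded densities, we give a generalization bound that holds for all widths at once and depends on $n$ only through $\ln n$. Earlier results require either $l\gg n$ or a constraint on the widths. When few features matter and its one free constant is scaled appropriately, minimizing the radius margin bound is consistent whenever $\ln n=o(l)$. It also attains minimax rates up to logarithmic factors if pairs of features have bounded densities, and it removes independent irrelevant features without any sparsity penalty. In contrast, already for $n=l^3$ the exact loo error can be zero at a classifier that is no better than random guessing.

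## 1 Introduction

The accuracy of an SVM depends on its kernel. An attractive choice is the RBF kernel with a separate width for each feature,

$$K_\theta(z,z')=\phi_\theta(z)^T\phi_\theta(z')=\exp\Big(-\sum_{j=1}^n\theta_j(z_j-z'_j)^2\Big),\qquad \theta\in[0,\infty)^n. \tag{1.1}$$

Since $\theta_j=0$ removes the $j$th feature, selecting $\theta$ is called automatic relevance determination. A grid search is impossible here, so (Weston et al., 2001) and (Chapelle et al., 2002) select $\theta$ by minimizing differentiable bounds of the loo error, such as those of (Vapnik and Chapelle, 2000).

We first fix the formulation. Given $x_i\in[0,1]^n$ and $y_i\in\{1,-1\}$, $i=1,\dots,l$, L1-SVM solves

$$\begin{aligned}\min_{w,b,\xi}\quad&\frac12w^Tw+C\sum_{i=1}^l\xi_i\\ \text{subject to}\quad&y_i(w^T\phi_\theta(x_i)+b)\ge1-\xi_i,\quad\xi_i\ge0.\end{aligned}\tag{1.2}$$

Let $f_{\theta,C}=w^T\phi_\theta+b$ be any optimal decision function. We write $K_\theta$ also for the kernel matrix and $\mathbf 1$ for the vector of ones. The smallest sphere containing all $\phi_\theta(x_i)$ has squared radius

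$$R_\theta^2=\max\{1-\beta^TK_\theta\beta\mid\beta\ge0,\ \mathbf 1^T\beta=1\}.\tag{1.3}$$

The radius margin (RM) bound of (Chung et al., 2003) is

$$F(\theta,C)=\Big(R_\theta^2+\frac\Delta C\Big)\Big(\|w\|^2+2C\sum_{i=1}^l\xi_i\Big),\tag{1.4}$$

evaluated at the solution of (1.2), with $\Delta=1$ or $0.5$. Their experiments, which use a single width, indicate that the location of a bound's minima matters more than its distance from loo. They close by suggesting that (1.4) could be used for relevance determination.

Existing theory does not support this suggestion when there are many features. The generalization bounds of (Srebro and Ben-David, 2006) and (Ying and Campbell, 2010) use the pseudo-dimension of the kernel family, which is of order $n$ for (1.1). They are therefore vacuous for $n\ge l$. The logarithmic bound of (Cortes et al., 2010) concerns convex combinations of finitely many kernels.

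For kernel ridge regression, (Ruan et al., 2021) select features from about $\ln n$ samples, but they constrain and penalize $\|\theta\|_1$. (Jordan et al., 2021) show that such objectives can discard independent features without a penalty, for a fixed distribution and bounded $\theta$. Other nonparametric methods reach a logarithmic dependence through explicit subset selection or sparsity priors (Comminges and Dalalyan, 2012; Yang and Tokdar, 2015). The bound (1.4) has none of these devices.

This paper answers four questions.

1. Can $n\gg l$ unconstrained widths overfit the radius and the margin?

   For continuous features they cannot. In Section 2 we show that choosing all $n$ widths costs only $\ln n$.

2. Are the minima of (1.4) in a good region?

   They are, provided that $\Delta$ decreases suitably. Section 3 gives an oracle inequality and nearly minimax rates.

3. Does minimizing (1.4) determine the relevant features?

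   In Section 4 we show that it does, even among exponentially many irrelevant ones.

4. Would the exact loo error do better?

   It does far worse. In Section 5 we show that loo and cross-validation both vanish at a classifier built from pure noise.

## 2 An RM Bound for All Widths Simultaneously

The data are independent copies of $(X,Y)\in[0,1]^n\times\{1,-1\}$, and $x_{ij}$ is the $j$th feature of $x_i$. We write $\mathrm{err}(f)$ for the probability that the sign of $f(X)$ differs from $Y$, and $\mathrm{err}^*$ for the Bayes error. The following assumption is made throughout.

**Assumption 1** *For $q=1$ or $q=2$, every set of $q$ features has a joint density bounded by $M$.*

For $q=1$ this is only a matter of scaling, since any continuous feature becomes uniform after its distribution function is applied. The dependence among features is then arbitrary. The case $q=2$ excludes nearly duplicated pairs but does not require independence.

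We assume $n,l\ge2$ and $L\equiv\ln(nl)\le l$, and define

$$\Lambda\equiv L^{q/2}l^{1-q/2}=\begin{cases}\sqrt{lL}&\text{if }q=1,\\ L&\text{if }q=2.\end{cases}$$

Thus $L\le\Lambda\le l$, and in both cases $\Lambda/l\to0$ when $\ln n=o(l)$. Constants $c,c_1,c_2$ depend only on $M$, and $c$ may change from line to line. Let $\psi(t)=\min\{3,(1-t)_+\}$ be a truncated hinge loss.

**Theorem 1** *With probability at least $1-2/l$, for all $\theta\in[0,\infty)^n$ and all $f=w^T\phi_\theta+b$,*

$$\mathrm{err}(f)\le E\psi(Yf(X))\le\frac1l\sum_{i=1}^l(1-y_if(x_i))_++c_1(1+R_\theta\|w\|)\sqrt{\frac\Lambda l}.\tag{2.1}$$

The proof is in Appendix B. It starts by writing every kernel (1.1) as a mixture of one fixed family of functions. For a vector $N$ of nonnegative integers, let

$$A_N(z,z')=\prod_{j:\,N_j>0}\big(1-(z_j-z'_j)^2\big)^{N_j},$$

which lies in $[0,1]$ on the cube. If the $N_j$ are independent Poisson variables with means $\theta_j$, then $EA_N=K_\theta$. Hence, for $\theta\ne0$,

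$$K_\theta=1-\tau(\theta)+\tau(\theta)\,E[A_N\mid N\ne0],\qquad\tau(\theta)\equiv1-\exp(-\|\theta\|_1).\tag{2.2}$$

Random expansions of kernels are familiar from (Kar and Karnick, 2012), and (Ruan et al., 2021) use the related sampling method of Maurey.

The reason that $\|\theta\|_1$ needs no constraint is a cancellation. If $N$ involves $m$ features, there are essentially $\exp(O(mL))$ possible matrices $A_N$. For $q=2$, however, each has row sums of order $l/m+L$. The cost of a union bound is the product of $mL$ and the row sum, which is $O(lL)$ for every $m\le l/L$. For larger $m$ the row sums are so small that no union bound is needed. This leads to the following lemma, proved in Appendix A.

**Lemma 1** *Let $\mu_\theta=E\phi_\theta(X)$. For any fixed vectors $u_1,\dots,u_l$ of norm at most one in a Hilbert space,*

$$E\sup_{\theta\ne0}\frac1{\tau(\theta)}\Big\|\sum_{i=1}^lu_i\otimes(\phi_\theta(x_i)-\mu_\theta)\Big\|^2\le c\,l\Lambda.$$

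Two examples explain the role of Assumption 1. In both, $n=l^3$, $J$ is uniform on $\{1,\dots,n\}$, and $Y$ is an independent fair sign, so every classifier has error $1/2$. With probability tending to one, the training values of $J$ are distinct. Let $P$ be the set of values taken by the positive training points, and let $m=|P|$.

1. *Some assumption is necessary.* Let $X$ be the $J$th unit vector. Set $\theta_j=\ln3$ on $P$ and zero elsewhere. Then $f=2-3K_\theta(\cdot,0)$ has $y_if(x_i)=1$ for all $i$, while $R_\theta\|w\|\le3$.

2. *The power $l^{-1/4}$ for $q=1$ is optimal.* Let $X_j=(Z+1_{\{J=j\}})/2$, where $Z$ is independent and uniform on $[0,1]$. Set $\theta_j=4$ on $P$ and zero elsewhere, and let
$$h=\sqrt{m/\pi}\int_{-1}^2K_\theta(\cdot,t\mathbf 1/2)\,dt.$$
By Gaussian integration, $h$ is $1+o(1)$ at the negative training points and $\exp(-1)+o(1)$ at the positive ones. Its squared norm is at most $3\sqrt{m/\pi}$. So $f=3-5h$ has zero training loss with $R_\theta\|w\|=O(l^{1/4})$.

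Optimality for $q=2$, including the logarithm, is shown in Section 5.

## 3 Minima of the RM Bound for L1-SVM

Let $g(z)=E[Y\mid X=z]$, so that $2\,\mathrm{err}^*=E(1-|g(X)|)$. Define

$$\mathcal E(f)=E\psi(Yf(X))-2\,\mathrm{err}^*.$$

Put $t=f(z)\operatorname{sign}g(z)$, with $\operatorname{sign}0=1$. Given $X=z$, the contribution to $\mathcal E(f)$ is $|g|(1-t)$ if $|t|\le1$. It is $\frac12(1-|g|)\min\{1,t-1\}$ if $t\ge1$, and at least $2|g|$ if $t\le-1$. As in (Zhang, 2004), it follows that

$$\mathcal E(f)\ge\mathrm{err}(f)-\mathrm{err}^*\ge0,\tag{3.1}$$

$$\mathcal E(f)\ge E\Big[\min\Big\{|g|,\frac{1-|g|}2\Big\}\min\{1,|f-\operatorname{sign}g|\}\Big].\tag{3.2}$$

We normalize the bound as

$$G(\theta,C)\equiv\frac{F(\theta,C)}{2\Delta l},$$

which does not move its minima. At the solution of (1.2), let

$$H=\frac1l\sum_i\xi_i,\qquad p=\frac{R_\theta\|w\|}{\sqrt{2\Delta l}},\qquad\gamma=\sqrt{c_2\Delta\Lambda},\qquad c_2=2c_1^2.$$

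The Cauchy-Schwarz inequality and Theorem 1 give, respectively,

$$\sqrt H+p\le\sqrt G\qquad\text{and}\qquad E\psi(Yf_{\theta,C}(X))\le H+\gamma p+c_1\sqrt{\Lambda/l}.\tag{3.3}$$

Since $H+\gamma p\le\max\{\sqrt H,\gamma\}(\sqrt H+p)\le\max\{G,\gamma^2\}$, we obtain the first part of the next theorem.

**Theorem 2** *With probability at least $1-2/l$, for all $\theta$ and $C$,*

$$\mathrm{err}(f_{\theta,C})-\mathrm{err}^*\le\mathcal E(f_{\theta,C})\le\max\{G(\theta,C),c_2\Delta\Lambda\}-2\,\mathrm{err}^*+c_1\sqrt{\Lambda/l}.\tag{3.4}$$

*Suppose further that*

$$c_2\Delta\Lambda\le2\,\mathrm{err}^*,\tag{3.5}$$

*and fix any $\theta^0$ and any $f_0=w_0^T\phi_{\theta^0}+b_0$. With probability at least $1-3/l$, for all $\theta$ and $C$,*

$$\begin{aligned}\mathrm{err}(f_{\theta,C})-\mathrm{err}^*\le{}&\big[G(\theta,C)-\inf G\big]+\big[E(1-Yf_0(X))_+-2\,\mathrm{err}^*\big]\\&+c\,\frac{1+\|w_0\|}{\sqrt{\Delta l}}.\end{aligned}\tag{3.6}$$

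The first bracket in (3.6) is the optimization error. The theorem therefore applies to the output of any search procedure, including a quasi-Newton method. The competitor $f_0$ may use any widths and any number of features.

To obtain rates, we consider targets that depend on few features.

**Assumption 2** *There is a set $S$ of $s\ge1$ features such that $X_S$ has a bounded density and $g(z)=g_0(z_S)$. Here $g_0$ is a compactly supported function on $\mathbb R^s$ of smoothness $r\in(0,2]$. That is, $g_0$ is $r$-Hölder if $r\le1$, and $\nabla g_0$ is $(r-1)$-Hölder if $r>1$.*

**Corollary 1** *Suppose that Assumption 2 and (3.5) hold and that $\Delta l\ge1$. With probability at least $1-3/l$, for all $\theta$ and $C$,*

$$\mathrm{err}(f_{\theta,C})-\mathrm{err}^*\le\big[G(\theta,C)-\inf G\big]+c'(\Delta l)^{-r/(2r+s)}.$$

*The constant $c'$ depends only on $M$, $r$, $s$, the density bound of $X_S$, and the Hölder constant and support of $g_0$.*

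The proofs of (3.6) and Corollary 1 are in Appendix C. For a fixed $\mathrm{err}^*>0$, we note the following consequences.

1. The choice $\Delta=(l\Lambda)^{-1/2}$ gives consistency whenever $\ln n=o(l)$. With $q=1$, this holds under arbitrary dependence among the features.

2. For $q=2$, the choice $\Delta=L^{-2}$ eventually satisfies (3.5). It gives the rate $(L^2/l)^{r/(2r+s)}$ without knowledge of $S$, $s$, $r$ or $M$, and without validation data. Even when $S$ is known, the minimax rate is $l^{-r/(2r+s)}$ (Yang, 1999; Audibert and Tsybakov, 2007).

3. Minimizing $\sqrt G$ over $C$ amounts to minimizing $\sqrt H+p$ over $(w,b)$. So $\Delta^{-1/2}$ plays the part of the penalty level in the square-root lasso (Belloni et al., 2011), which is likewise of order $\sqrt{\ln n}$.

## 4 Automatic Relevance Determination

A small test error does not by itself force the irrelevant $\theta_j$ to be small. We now show that the minima of (1.4) have this property too. Let $l\to\infty$, with $n$ and $\Delta$ depending on $l$. We keep $q$, $M$, $S$ and the distribution of $(X_S,Y)$ fixed.

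**Theorem 3** *Suppose that Assumption 2 holds, that $\Pr(0<|g(X)|<1)>0$, and that*

1. *for each $j\in S$, the Bayes error based on $X_{S\setminus\{j\}}$ exceeds $\mathrm{err}^*$;*
2. *the vector of the remaining features is independent of $(X_S,Y)$;*
3. *$\Delta\Lambda\to0$ and $\Delta l\to\infty$.*

*Fix any $d>0$. With probability tending to one, $F$ attains its minimum over $[0,\infty)^n\times(0,\infty)$, and every minimizer satisfies*

$$\min_{j\in S}\theta_j>\frac1l\qquad\text{and}\qquad\sum_{j\notin S}\theta_j<(nl)^{-d}.$$

Taking $d\ge1$ shows that $\{j\mid\theta_j>1/l\}$ is exactly $S$. The third condition can be met whenever $\ln n=o(l)$. The irrelevant features may depend on each other, and the relevant ones need not be informative individually.

The mechanism is the self-penalization found by (Jordan et al., 2021): an independent feature dilutes the kernel and so increases the optimal value. We need this effect uniformly over all weights on exponentially many features, with an error that shrinks in proportion to the weight. The following lemma provides it.

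**Lemma 2** *Assume condition 2 of Theorem 3, and condition on the labels and the features in $S$ of the training data. Fix $\theta'$ supported on $S$, $a\in[-1,1]^l$, and $t>0$. Let $v=1/(32M^2)$. With probability at least $1-2\exp(-t)$, for all $\zeta\ge0$ supported outside $S$,*

$$a^TK_{\theta'+\zeta}\,a\le\Big(1-\frac v2\tau(\zeta)\Big)a^TK_{\theta'}a+c\,\tau(\zeta)\,l(\Lambda+t).$$

Lemma 2 and Theorem 3 are proved in Appendices D and E. The argument shows that if the irrelevant weights are not negligible, then $F$ strictly decreases when they are deleted and $C$ is either kept or halved.

## 5 Comparison with the Loo Error

The bound (1.4) was derived as an approximation to loo, so one might expect loo itself to perform at least as well. That cross-validation can overfit when many hyperparameters are tuned is known (Ng, 1998; Cawley and Talbot, 2010). For the family (1.1), the failure is complete.

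**Theorem 4** *Let $\Pr(Y=1)=1/2$. Suppose that at least $n/2$ features are uniform on $[0,1]$ and that these features and $Y$ are mutually independent. Let $l\to\infty$ with $n\ge l^3$ and $\ln n=o(l)$, and let $\Delta>0$ be arbitrary. With probability tending to one, there is a pair $(\theta,C)$ using only these features such that*

1. *$\mathrm{err}(f_{\theta,C})=1/2$;*
2. *L1-SVM trained on any subset with at least $l/5$ points of each class correctly classifies all remaining training points, so in particular $loo=0$;*
3. *$\xi=0$ and $R_\theta^2\|w\|^2\le F(\theta,C)\le c\,l/\ln n$.*

The proof is in Appendix F. As an example, let $X$ be uniform on the cube and $g(z)=(2z_1-1)(2z_2-1)$. This distribution satisfies the hypotheses of Theorems 3 and 4 with $q=2$. We draw three conclusions.

1. Every near-minimizer of $G$ is consistent as soon as $l\gg\ln n$. Yet throughout the range $\ln n\ll l\le n^{1/3}$, loo has a global minimizer that is useless. Loo may have good minimizers as well, but it cannot distinguish them from this one. Neither can any criterion that stays within a constant factor of loo.

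2. For $q=2$, the first and third conclusions of Theorem 4 show that $\Lambda$ in (2.1) cannot be replaced by $o(\ln n)$.

3. If $\Delta\ln n\to\infty$, then $G\to0$ at the useless classifier. So the restriction $\Delta=O(1/\ln n)$ is necessary for $G\le2\,\mathrm{err}^*+o(1)$ to certify a good classifier. In particular, the values $\Delta=1$ and $0.5$ should not be carried over to many features.

Since $F/\Delta$ increases as $\Delta$ decreases, the repair in the last item makes the bound looser. This gives a precise form to the principle of (Chung et al., 2003).

## 6 Discussion and Conclusion

### 6.1 What the Bound Measures

The success of the RM bound does not come from its closeness to loo. By (3.4), under (3.5), the excess of $G$ over $2\,\mathrm{err}^*$ controls the excess test error for all parameters at once. That uniformity is what model selection needs. Loo is nearly unbiased for each fixed parameter, but it has no such uniformity.

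### 6.2 Remaining Issues

Our results are statistical. The function $F$ is not convex, and we do not show that a gradient method finds its global minimum. Theorem 2 applies at every point, but Theorem 3 concerns global minimizers, whereas (Ruan et al., 2021) and (Jordan et al., 2021) treat points reached by gradient methods.

We have not optimized the constants or run experiments, so the best practical value of $\Delta$ remains to be determined. Finally, the first example in Section 2 shows that sparse discrete features need a different treatment.

## A Proof of Lemma 1

For a matrix, $|\cdot|_1$ denotes the sum of the absolute values of its entries.

Let $x_{l+1},\dots,x_{2l}$ be further independent copies of $X$, and let $\epsilon$ be a vector of $l$ independent fair signs. For a symmetric function $A$, define the symmetric $l\times l$ matrix

$$B(A)_{ik}=u_i^Tu_k\big[A(x_i,x_k)-A(x_i,x_{l+k})-A(x_{l+i},x_k)+A(x_{l+i},x_{l+k})\big].$$

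By Jensen's inequality and symmetry, the expectation in the lemma is at most

$$E\sup_{\theta\ne0}\frac1{\tau(\theta)}\Big\|\sum_i\epsilon_iu_i\otimes(\phi_\theta(x_i)-\phi_\theta(x_{l+i}))\Big\|^2=E\sup_{\theta\ne0}\frac{\epsilon^TB(K_\theta)\epsilon}{\tau(\theta)}.$$

The map $B$ is linear and vanishes on constants. By (2.2), it therefore suffices to prove

$$E\sup_{N\ne0}\epsilon^TB(A_N)\epsilon\le c\,l\Lambda.\tag{A.1}$$

**Row sums.** We claim that with probability at least $1-1/l$, for every $m\ge1$, every $N$ with $m$ nonzero components, and every $i\le2l$,

$$\sum_{k=1}^{2l}A_N(x_i,x_k)\le\rho_m\equiv c\,(l\,m^{-q/2}+L).\tag{A.2}$$

This is trivial if $m<q$. Otherwise let $J$ be the support of $N$ and $D_j=(x_{ij}-x_{kj})^2$. The sum $\sum_{j\in J}D_j$ is the average of $(m/q)\sum_{j\in I}D_j$ over the $q$-element subsets $I$ of $J$. By convexity,

$$A_N(x_i,x_k)\le\exp\Big(-\sum_{j\in J}D_j\Big)\le\operatorname*{average}_I\ \exp\Big(-\frac mq\sum_{j\in I}D_j\Big).$$

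Fix $(i,I,m)$ and condition on $x_i$. For $k\ne i$, the last exponentials are independent and lie in $[0,1]$. By Assumption 1, each has mean at most $M(\pi q/m)^{q/2}$.

Any $Z\in[0,1]$ satisfies $E\exp(Z)\le\exp(2EZ)$. So the sum of these exponentials exceeds twice its mean plus $4L$ with probability at most $(nl)^{-4}$. There are at most $2ln^3$ triples $(i,I,m)$, and the claim follows.

Now condition on points satisfying (A.2). The entries of $B=B(A_N)$ are at most $2$ in absolute value, and its absolute row sums are at most $2\rho_m$. Hence

$$\operatorname{tr}B\le2l,\qquad\|B\|\le2\rho_m,\qquad\|B\|_F^2\le4l\rho_m.$$

**The case $m>l/L$.** For every $\epsilon$, we have $\epsilon^TB\epsilon\le2l\rho_m\le c\,l\Lambda$.

**The case $m\le l/L$.** For each feature $j$, the $2l\times2l$ matrix with entries $(1-(x_{ij}-x_{kj})^2)^\nu$ decreases entrywise in $\nu\ge1$. The sum of its entries lies in $(0,4l^2]$. Group the exponents $\nu$ by the ceiling of this sum, and choose one representative per group. By monotonicity, matrices in the same group are within $|\cdot|_1$-distance one.

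Replacing each nonzero $N_j$ by its representative changes the matrix of $A_N$ by at most $m\le l$ in $|\cdot|_1$. It therefore changes $\epsilon^TB\epsilon$ by at most $l$. After this replacement, at most $(4l^2n)^m\le\exp(3mL)$ vectors $N$ remain.

The Hanson-Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-2\exp(-t)$,

$$\epsilon^TB\epsilon\le\operatorname{tr}B+c\,(\|B\|_F\sqrt t+\|B\|t).$$

In our case the right-hand side is at most $c(l+\rho_mt)$. Take $t=4mL$ and note that

$$mL\rho_m=c\,(lL\,m^{1-q/2}+mL^2)\le2c\,l\Lambda.$$

Over all $m$ and all remaining $N$, the probability of failure is at most $2\sum_{m\ge1}\exp(-mL)\le2/l$.

Thus the supremum in (A.1) is at most $c\,l\Lambda$ except with probability $3/l$. It never exceeds $2l^2$, so (A.1) holds. $\square$

## B Proof of Theorem 1

Let $v=1/(32M^2)$. We may assume $l\ge64L/v^2$, since otherwise (2.1) follows from $\psi\le3$ by enlarging $c_1$.

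We first compare $R_\theta^2$ with $\tau(\theta)$. For either value of $q$, each feature has density at most $M$. If $X'$ is an independent copy of $X$, then $|X_j-X'_j|\ge1/(4M)$ with probability at least $1/2$. Hence

$$E(X_j-X'_j)^2\ge v.\tag{B.1}$$

The average $l^{-2}\sum_{i,k}(x_{ij}-x_{kj})^2$ has mean at least $v/2$, and it changes by at most $2/l$ when one point is replaced. By McDiarmid's inequality, it is below $v/4$ with probability at most $\exp(-lv^2/32)\le(nl)^{-2}$.

Take $\beta=\mathbf 1/l$ in (1.3). Use (2.2) and the fact that $1-A_N(z,z')\ge(z_j-z'_j)^2$ whenever $N_j>0$. With probability at least $1-1/l$, we obtain

$$R_\theta^2\ge\frac v4\tau(\theta)\quad\text{for all }\theta.\tag{B.2}$$

For an integer $k\ge1$, consider all $f=w^T\phi_\theta+b$ with $\theta\ne0$ and $\sqrt{\tau(\theta)}\|w\|\le k$. This class contains the constants, so it also covers $\theta=0$. Write $f=w^T(\phi_\theta-\mu_\theta)+b'$.

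On the cube, $\|\phi_\theta(z)-\phi_\theta(z')\|^2\le2\tau(\theta)$, so the first term of $f$ is at most $2k$ in absolute value. Since $\psi$ is constant on each side of $[-2,2]$, clipping $b'$ to $[-4k,4k]$ does not change the loss. After this clipping, Lemma 1 with the scalars $u_i=\epsilon_i$ gives

$$E\sup_f\sum_i\epsilon_if(x_i)\le k\sqrt{c\,l\Lambda}+4k\sqrt l.$$

The function $\psi$ is 1-Lipschitz with values in $[0,3]$. The standard Rademacher bound (Bartlett and Mendelson, 2002), with the contraction inequality, shows that with probability at least $1-\exp(-t)$,

$$\sup_f\Big[E\psi(Yf(X))-\frac1l\sum_i\psi(y_if(x_i))\Big]\le\frac2lE\sup_f\sum_i\epsilon_if(x_i)+3\sqrt{\frac t{2l}}.$$

For $t=k^2L$, the right-hand side is at most $ck\sqrt{\Lambda/l}$. The failure probabilities sum over $k$ to at most $1/l$. For a given $f$, choose $k=\lfloor\sqrt{\tau(\theta)}\|w\|\rfloor+1$ and apply (B.2). $\square$

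## C Proofs of (3.6) and Corollary 1

Let $p_0=(1+\|w_0\|)/\sqrt{\Delta l}$. We show that, under (3.5), with probability at least $1-1/l$,

$$\inf G\le E(1-Yf_0(X))_++c\,p_0.\tag{C.1}$$

Taking $w=0$, $b=0$ and $C\to0$ shows that $\inf G\le1$. So we may assume $E(1-Yf_0(X))_+\le1$ and $p_0\le1$.

Clipping $b_0$ to $|b_0|\le1+\|w_0\|$ does not increase the hinge loss anywhere, and it makes that loss at most $2(1+\|w_0\|)$. Let $H_0$ be the resulting average training loss. Since (3.5) implies $\Delta L\le1/c_2$, Hoeffding's inequality gives

$$H_0\le E(1-Yf_0(X))_++c\,p_0$$

with probability at least $1-1/l$. Since $R_{\theta^0}\le1$,

$$\inf G\le\inf_{C>0}\Big(1+\frac C\Delta\Big)\Big(H_0+\frac{\|w_0\|^2}{2Cl}\Big)=\Big(\sqrt{H_0}+\frac{\|w_0\|}{\sqrt{2\Delta l}}\Big)^2\le H_0+c\,p_0.$$

This proves (C.1). By (3.5), the right-hand side of (3.4) is at most $(G-2\,\mathrm{err}^*)_++c/\sqrt{\Delta l}$. Both brackets in (3.6) are nonnegative, so (3.6) follows from (C.1).

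For the corollary, we smooth the Bayes rule as in (Steinwart and Scovel, 2007). Let $\varphi_\sigma$ be the density of the normal distribution on $\mathbb R^s$ with mean zero and covariance $\sigma^2I$. Put

$$h=1_{\{g_0>0\}}-1_{\{g_0<0\}},\qquad f_0=\varphi_\sigma*h.$$

Set $\theta^0_j=1/(4\sigma^2)$ on $S$ and zero elsewhere. Then $z\mapsto(4\pi\sigma^2)^{s/4}\varphi_\sigma(z_S-\cdot)\in L^2(\mathbb R^s)$ is a feature map of $K_{\theta^0}$. The function $f_0$ corresponds to $w_0=(4\pi\sigma^2)^{-s/4}h$, so $\|w_0\|\le c'\sigma^{-s/2}$.

Since $|f_0|\le1$ and $X_S$ has a bounded density,

$$\begin{aligned}E(1-Yf_0(X))_+-2\,\mathrm{err}^*&=E\big[|g|-gf_0\big]\le c'\int(|g_0|-g_0f_0)\\&=c'\int h\,(g_0-\varphi_\sigma*g_0)\le c'\sigma^r.\end{aligned}$$

The last step uses the symmetry of $\varphi_\sigma$ and the bound $\int|2g_0(z)-g_0(z+u)-g_0(z-u)|\,dz\le c'\|u\|^r$, which follows from Assumption 2. Choosing $\sigma=(\Delta l)^{-1/(2r+s)}$ in (3.6) proves the corollary. The same choice in (C.1) gives

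$$\inf G<2\,\mathrm{err}^*+c'(\Delta l)^{-r/(2r+s)}.\tag{C.2}$$

$\square$

## D Proof of Lemma 2

The case $\zeta=0$ is trivial. Otherwise write $\tau=\tau(\zeta)$, $u_i=a_i\phi_{\theta'}(x_i)$, and $u=\sum_iu_i$, so that $\|u\|^2=a^TK_{\theta'}a$. Put $\delta_i=u^Tu_i/\|u\|\in[-1,1]$, with $\delta_i=0$ if $u=0$. The $u_i$ and $\delta_i$ are fixed by the conditioning, while the features outside $S$ keep their distribution.

A feature map of $K_{\theta'+\zeta}$ is $\phi_{\theta'}\otimes\phi_\zeta$. Therefore

$$\begin{aligned}a^TK_{\theta'+\zeta}\,a&=\Big\|u\otimes\mu_\zeta+\sum_iu_i\otimes(\phi_\zeta(x_i)-\mu_\zeta)\Big\|^2\\&\le\|u\|^2\|\mu_\zeta\|^2+2\tau\|u\|U_1+\tau U_2^2,\end{aligned}\tag{D.1}$$

where, with suprema over nonzero $\zeta$ supported outside $S$,

$$U_1=\sup_\zeta\frac1{\tau(\zeta)}\Big|\sum_i\delta_i\,\mu_\zeta^T(\phi_\zeta(x_i)-\mu_\zeta)\Big|,$$

$$U_2=\sup_\zeta\frac1{\sqrt{\tau(\zeta)}}\Big\|\sum_iu_i\otimes(\phi_\zeta(x_i)-\mu_\zeta)\Big\|.$$

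By (2.2) and (B.1), $\|\mu_\zeta\|^2=EK_\zeta(X,X')\le1-v\tau$. By Lemma 1, $EU_2\le c\sqrt{l\Lambda}$.

We next bound $EU_1$. If $\|\zeta\|_1>1$, then $\tau\ge1/2$. Lemma 1 with the scalars $\delta_i$ bounds this part of the supremum by $c\sqrt{l\Lambda}$ in expectation. For the other part, (2.2) gives

$$\mu_\zeta^T(\phi_\zeta(z)-\mu_\zeta)=\tau\,E[h_N(z)\mid N\ne0],\tag{D.2}$$

where, for fixed $N$, $h_N(z)=EA_N(z,X)-EA_N(X',X)$. Each $h_N(X)$ has mean zero and lies in an interval of length one. If $\|\zeta\|_1\le1$, then

$$\Pr(\|N\|_1=k\mid N\ne0)=\frac{\|\zeta\|_1^k}{k!\,(\exp\|\zeta\|_1-1)}\le\frac1{k!}.$$

There are at most $n^k$ vectors with $\|N\|_1=k$. By Hoeffding's inequality, this part of the supremum has expectation at most

$$\sum_{k\ge1}\frac1{k!}E\max_{\|N\|_1=k}\Big|\sum_i\delta_ih_N(x_i)\Big|\le\sum_{k\ge1}\frac{c\sqrt{lkL}}{k!}\le c\sqrt{l\Lambda}.$$

Replacing the features outside $S$ of one point changes $U_2$ by at most $\sqrt2$. By (D.2), it changes $U_1$ by at most $1$. McDiarmid's inequality then gives $U_1,U_2\le c\sqrt{l(\Lambda+t)}$ with probability at least $1-2\exp(-t)$. Finally, substitute $2\|u\|U_1\le v\|u\|^2/2+2U_1^2/v$ in (D.1). $\square$

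## E Proof of Theorem 3

Here $c'$ and $c''$ denote positive constants that may depend on $M$, $d$ and the distribution of $(X_S,Y)$. We take $l$ large and work on events whose probability tends to one, including (2.1), (B.2) and (C.2). The hypotheses imply $\mathrm{err}^*>0$, so (3.5) holds. They also imply that every constant classifier has error greater than $\mathrm{err}^*$.

Let $V$ be the optimal value of (1.2) divided by $Cl$. By duality,

$$V(\theta,C)=\frac1l\max\Big\{y^Ta-\frac C2a^TK_\theta a\ \Big|\ 0\le y_ia_i\le1,\ \mathbf 1^Ta=0\Big\},\tag{E.1}$$

and $w=C\sum_ia_i\phi_\theta(x_i)$ at the optimum. Moreover,

$$G=(1+CR_\theta^2/\Delta)\,V.$$

Put $\lambda=\Delta l$ and $\kappa=r/(2r+s)$. Let $\Omega$ be the set of $(\theta,C)$ at which $G$ is at most the right-hand side of (C.2). It is nonempty and contains every minimizer. The estimates in Steps 1–4 hold uniformly on $\Omega$, with $f=f_{\theta,C}$.

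**Step 1: basic estimates.** By (3.4), (3.3) and (B.2),

$$\mathcal E(f)\le c'\lambda^{-\kappa},\qquad p\le2,\qquad\sqrt{\tau(\theta)}\|w\|\le c\sqrt\lambda.\tag{E.2}$$

Since $\gamma\to0$, (3.3) and (3.1) give $V\ge H\ge2\,\mathrm{err}^*-o(1)$. Also $V\le G\le2\,\mathrm{err}^*+o(1)$. Thus

$$V=2\,\mathrm{err}^*+o(1),\qquad CR_\theta^2/\Delta=o(1).\tag{E.3}$$

**Step 2: $\|\theta\|_1>1$.** Suppose instead that $\|\theta\|_1\le1$, so that $\|\theta\|_1\le2\tau(\theta)$. By independence, we can fix the features outside $S$ at values for which the resulting function $f_1(z_S)$ has $\mathcal E(f_1)\le c'\lambda^{-\kappa}$.

For some $\eta>0$, one of the events $\eta\le\pm g(X)\le1-\eta$ has positive probability. By symmetry, assume the sign is $+$. By (3.2), Markov's inequality and the bounded density of $X_S$, we have $|f_1-1|\le c'\lambda^{-\kappa}$ on a set $D\subset[0,1]^s$ of volume at least $c''$.

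We now approximate $f_1$ by a polynomial. Along the line $t\mapsto tz_S$, the kernel is $\exp(-\vartheta(t-t')^2)$ for some $\vartheta\le\|\theta\|_1$. The $k$th derivative of the feature map along this line has squared norm $\vartheta^k(2k)!/k!$. Hence the Taylor polynomial $P$ of $f_1$ at the origin, of degree $k-1$, satisfies on $[0,1]^s$

$$|f_1-P|\le\|w\|\sqrt{\frac{\|\theta\|_1(2k)!}{(k!)^3}}\le\frac{c\sqrt\lambda\,2^k}{\sqrt{k!}}.$$

For $k=\lceil4\ln\lambda/\ln\ln\lambda\rceil$, we have $k!=\lambda^{4+o(1)}$, so this error is at most $1/\lambda$.

By (Brudnyi and Ganzburg, 1973), any polynomial $Q$ of degree at most $k$ and any measurable $D\subset[0,1]^s$ satisfy

$$\sup_{[0,1]^s}|Q|\le\Big(\frac{4s}{\operatorname{vol}D}\Big)^k\sup_D|Q|.$$

With $Q=P-1$, this gives $\sup|f_1-1|\le\lambda^{-\kappa+o(1)}$. So $f_1$ has constant sign, while $\mathrm{err}(f_1)\to\mathrm{err}^*$ by (3.1). This is a contradiction.

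Therefore $\tau(\theta)\ge1/2$. By (B.2), (E.2) and (E.3),

$$R_\theta^2\ge v/8,\qquad\|w\|\le c\sqrt\lambda,\qquad C=o(\Delta)=o(1).\tag{E.4}$$

**Step 3: the minimum is attained.** Let $l_0$ be the size of the smaller class. Some feasible $a$ in (E.1) has $y^Ta=2l_0$, so

$$V\ge\frac{2l_0}l-\frac C{2l}\mathbf 1^TK_\theta\mathbf 1.$$

The ratio $l_0/l$ converges to the error of the best constant classifier, which exceeds $\mathrm{err}^*$. By (E.3), $C\,\mathbf 1^TK_\theta\mathbf 1\ge c''l$. Since $\mathbf 1^TK_\theta\mathbf 1\le l^2$ and $C=o(1)$, we get

$$C\ge c''/l\qquad\text{and}\qquad\mathbf 1^TK_\theta\mathbf 1\ge2l.\tag{E.5}$$

Almost surely no feature has ties, so $K_\theta\to I$ as $\|\theta\|_1\to\infty$. Thus $\theta$ is bounded on $\Omega$. As $G$ is continuous, $\Omega$ is compact and a minimizer exists.

**Step 4: relevant features.** Suppose $\theta_j\le1/l$ for some $j\in S$. Setting $z_j=0$ changes $f$ by at most $\|w\|\sqrt{2\theta_j}\le c\sqrt\Delta=o(1)$. Since $\psi$ is Lipschitz, the new function has $\mathcal E=o(1)$, and so its error tends to $\mathrm{err}^*$. It does not use feature $j$, which contradicts conditions 1 and 2.

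**Step 5: irrelevant features.** Let $\varepsilon=(nl)^{-d-2}$, and condition on the labels and the features in $S$. For each $j\in S$, the matrix with entries $\exp(-\theta_j(x_{ij}-x_{kj})^2)$ is entrywise monotone in $\theta_j$. Group the values of $\theta_j$ as in Appendix A, now with precision $\varepsilon/(2s)$, and discretize $C\in(0,1]$ with step $\varepsilon/(2l^2)$.

This gives a set $\mathcal N$ of pairs with $\ln|\mathcal N|\le c'L$. For every $\theta_S$ supported on $S$ and every $C\le1$, some $(\theta',C')\in\mathcal N$, with $\theta'$ supported on $S$, satisfies

$$|CK_{\theta_S}-C'K_{\theta'}|_1\le\varepsilon.\tag{E.6}$$

By (E.1), the values of $V$ at these two pairs differ by at most $\varepsilon$. This remains true if both $C$ and $C'$ are halved, or if the same $\zeta\ge0$ is added to $\theta_S$ and $\theta'$.

For each pair in $\mathcal N$, fix an optimal $a$ in (E.1). We apply Lemma 2 to all of them with $t=\ln|\mathcal N|+L$. The total probability of failure is at most $2/(nl)$.

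Now let $(\theta,C)$ be a minimizer. Write $\theta=\theta_S+\zeta$ with $\zeta$ supported outside $S$, and suppose $\|\zeta\|_1\ge(nl)^{-d}$. Take $(\theta',C')$ as in (E.6), with its vector $a$, and put

$$\tau=\tau(\zeta),\qquad\omega=a^TK_{\theta'}a/l.$$

By (E.5), $\varepsilon=o(C\tau)$. The diagonal entries in (E.6) then show that $C/2\le C'\le2C$. Using $a$ as a feasible point at $(\theta'+\zeta,C')$, Lemma 2 gives

$$V(\theta,C)\ge V(\theta',C')+\frac{C'\tau}2\Big(\frac{v\omega}2-c'\Lambda\Big)-\varepsilon.\tag{E.7}$$

First suppose that the quantity in parentheses is at least one. Then

$$V(\theta,C)\ge V(\theta_S,C)+\frac{C\tau}4-2\varepsilon>V(\theta_S,C).$$

By (1.3), $R_{\theta_S}\le R_\theta$. So $G(\theta_S,C)<G(\theta,C)$, a contradiction.

Otherwise $\omega\le c'\Lambda$. The primal solution at $(\theta',C')$ has squared norm $C'^2l\omega$. Using it as a feasible point at $(\theta',C'/2)$ gives

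$$V(\theta',C'/2)\le V(\theta',C')+C'\omega/2.$$

Together with (E.6) and (E.7), this yields $V(\theta_S,C/2)\le V(\theta,C)+c'C\Lambda$. Let $\chi=CR_\theta^2/\Delta$, which is at most one by (E.3). Then

$$\begin{aligned}G(\theta_S,C/2)&\le\Big(1+\frac\chi2\Big)\big(V(\theta,C)+c'C\Lambda\big)\\&\le G(\theta,C)-\frac C\Delta\Big(\frac{R_\theta^2V(\theta,C)}2-2c'\Delta\Lambda\Big).\end{aligned}$$

The last parenthesis is positive by (E.3), (E.4) and $\Delta\Lambda\to0$. This is again a contradiction, so $\|\zeta\|_1<(nl)^{-d}$. $\square$

## F Proof of Theorem 4

We use only the uniform features. For these, the variables $p_{ij}=y_i(2x_{ij}-1)$ are independent and uniform on $[-1,1]$.

There is an absolute constant $c_0$ such that a sum of $l$ independent fair signs is at least $t\sqrt l$ with probability at least $\exp(-c_0t^2)$, whenever $c_0\le t\le\sqrt l/c_0$ (Ledoux and Talagrand, 1991, Section 4.1). Take $t^2=\ln n/(4c_0)$, which is in this range for large $l$, and let

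$$J=\Big\{j\ \Big|\ \sum_i\operatorname{sign}p_{ij}\ge t\sqrt l\Big\}.$$

Each uniform feature belongs to $J$ independently with probability at least $n^{-1/4}$. So $|J|\ge n^{3/4}/4\ge l^{9/4}/4$ with probability tending to one.

Given $J$, the vectors $(p_{1j},\dots,p_{lj})$, $j\in J$, are independent and identically distributed, with exchangeable components. The magnitudes $|p_{ij}|$ remain independent, uniform on $[0,1]$, and independent of the signs. Thus $Ep_{ij}^2=1/3$. Expanding the square of the sum of the signs shows that, for $i\ne k$,

$$\frac{t^2-1}{4l}\le\rho\equiv Ep_{ij}p_{kj}\le\frac14.$$

In particular, $\rho l\to\infty$. By Hoeffding's inequality, all $l^2$ averages $|J|^{-1}\sum_{j\in J}p_{ij}p_{kj}$ are within $1/l\le\rho/10$ of their means, except with probability $2l^2\exp(-l^{1/4}/8)$.

Set $\theta_j=\vartheta$ on $J$ and zero elsewhere, and define

$$\tilde\phi(z)=\sqrt{\frac2{\vartheta|J|}}\big(\phi_\theta(z)-\phi_\theta(\mathbf 1/2)\big),\qquad Q_{ik}=y_iy_k\tilde\phi(x_i)^T\tilde\phi(x_k).$$

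Expanding the exponential shows that $Q_{ik}\to|J|^{-1}\sum_{j\in J}p_{ij}p_{kj}$ as $\vartheta\to0$. We can therefore fix $\vartheta>0$ such that

$$0.8\rho\le Q_{ik}\le1.2\rho\quad(i\ne k),\qquad\tfrac14\le Q_{ii}\le1.\tag{F.1}$$

All entries of $Q$ are positive, so the data are separable. Choose $C$ so large that $\Delta/C\le R_\theta^2$ and that L1-SVM coincides with the hard-margin SVM on every subset containing both classes. Translating and scaling the feature map changes neither the hard-margin decision function nor the product $R_\theta\|w\|$. We may thus compute with $\tilde\phi$.

Let $T$ be a subset with at least $l/5$ points of each class. Let $\alpha$ be its hard-margin dual solution, $f$ its decision function, and $A=\mathbf 1^T\alpha$. At the optimum,

$$A=\alpha^TQ\alpha\ge0.8\rho A^2,\qquad\text{so}\qquad\rho A\le5/4.$$

Given $h\notin T$, choose $i\in T$ with $y_i=y_h$ and $\alpha_i\le5A/l$. Since $y_if(x_i)\ge1$, (F.1) gives, for large $l$,

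$$y_hf(x_h)=y_if(x_i)+\sum_{k\in T}\alpha_k(Q_{hk}-Q_{ik})\ge1-0.4\rho A-\alpha_i\ge\frac12-\frac{25}{4\rho l}>0.$$

With probability tending to one, each class has more than $l/5+1$ points, so all leave-one-out subsets qualify. This proves the second conclusion.

For the whole training set, the radius in the space of $\tilde\phi$ is at most one and the squared norm of the solution is $A$. Hence

$$F(\theta,C)\le2R_\theta^2\|w\|^2\le2A\le\frac5{2\rho}\le\frac{c\,l}{\ln n},$$

which is the third conclusion. Finally, $f_{\theta,C}$ uses only features that are independent of $Y$, so its error is $1/2$. $\square$
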